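# How much does copositivity narrow the difficulty gap for random Celis-Dennis-Tapia problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze and Overton gave a copositivity condition that certifies global optimality in some Celis-Dennis-Tapia (CDT) problems with a duality gap. We ask what share of these problems it covers, and answer the question for the Gaussian instances of their experiments as the dimension $n$ tends to infinity. A gap occurs with probability asymptotic to $Cn^{-3/2}(25/27)^{n/2}$, with $C$ explicit. Given a gap, the probability that their condition holds tends to an explicit constant $\kappa=0.0187\ldots$. We then introduce a sufficient condition that requires copositivity only on a narrower wedge and can be checked in $O(n^3)$ operations. For the same instances, given a gap, it certifies a global minimizer with probability tending to one.

**Key words:** Copositive matrices, global optimality condition, duality gap, trust region problem, random matrices, Kac-Rice formula

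## 1 Introduction

The *CDT problem* [CDT85] asks for the least value of a possibly nonconvex quadratic on the intersection of two ellipsoids in $\mathbb R^n$:

$$z^*=\min\{f(x): r(x)\le 0,\ s(x)\le 0\},\tag{1}$$

$$f(x)=\tfrac12x^\top Qx+q^\top x,\qquad r(x)=\tfrac12(\|x\|^2-1),\qquad s(x)=\tfrac12(\|A^\top x-a\|^2-\ell^2).$$

We assume Slater's condition. Put $W=AA^\top$. The Lagrangian $f+ur+vs$ has Hessian $H(u,v)=Q+uI+vW$, and $z_D$ denotes the optimal value of the Lagrangian dual. An instance lies in the *difficulty gap* if $z_D<z^*$. Equivalently, no Karush-Kuhn-Tucker (KKT) triple $(\bar x;\bar u,\bar v)$ has a positive semidefinite (psd) Hessian.

A matrix $H$ is *copositive* on a cone if $d^\top Hd\ge0$ for every $d$ in the cone. Bomze and Overton [BO15, Thm. 2.3] proved that a KKT point is a global minimizer if its Hessian is copositive on the cone $\Gamma(\bar x)$ of linearized feasible directions. When both constraints bind, this cone is the wedge

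$$\Gamma(\bar x)=\{d:\nabla r(\bar x)^\top d\le0,\ \nabla s(\bar x)^\top d\le 0\}.$$

They tested the condition on random instances. Up to positive scalings of $f$ and $s$, their model is the following.

**(M)** The entries of $A\in\mathbb R^{n\times n}$, $a$ and $q$ are independent $N(0,1/n)$, and $Q$ is the symmetric part of an independent copy of $A$. The radius is $\ell=\|A^\top\tilde x-a\|$, where $\tilde x$ is independent and uniform on the unit sphere.

Slater's condition holds almost surely for $n\ge2$, because the constraint gradients at $\tilde x$ are linearly independent.

In their experiments, copositivity settled about 7% of the difficult instances for $n=2$ and under 5% for $n=8$. Does this share tend to zero, and can copositivity do better? We prove the following for model (M), as $n\to\infty$.

- The gap has probability asymptotic to $\dfrac{9\cdot15^{3/2}}{16\sqrt{13\pi}}\,n^{-3/2}(25/27)^{n/2}$ (Theorem 3.1).
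- The share of the gap closed by copositivity on $\Gamma(\bar x)$ tends to $\kappa=0.0187\ldots$ (Theorem 4.1).
- The share closed by copositivity on an explicit narrower wedge tends to one (Theorems 2.1 and 4.1).

The last two statements come from a limit theorem: conditioned on a gap, problem (1) reduces to finding the nearest point on a random parabola.

The CDT problem can be solved to prescribed accuracy in polynomial time [Bie16, SNTI16]. Relaxations that are exact on parts of the gap appear in [BA13, Ans17, BJL18, CL23, BA26]. That gaps are rare was observed numerically in [BE06, BO15], and asymptotic exactness has been proved for other random quadratic programs [BY20, WK20, Che26]. We know of no earlier result giving the probability of a CDT gap, or the success rate of a certificate conditional on a gap.

We start from the characterization of the gap by Ai and Zhang [AZ09]. The Kac-Rice method was applied to the random trust region problem by Fyodorov and Le Doussal [FL14]. Our treatment of determinants by concentration follows a standard approach; see [BBM22].

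Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C$ are positive constants that may change from line to line.

## 2 Optimality conditions

This section is deterministic.

### 2.1 Copositivity on a wedge

**Lemma 2.1** *Let $H$ be symmetric and nonsingular with exactly one negative eigenvalue. Let $w^\top Hw<0$ and $p_1,p_2\neq0$. Then $H$ is copositive on $\{d:p_1^\top d\le0,\ p_2^\top d\le0\}$ if and only if*

$$p_1^\top H^{-1}p_1\le0,\qquad p_2^\top H^{-1}p_2\le0,\qquad (p_1^\top w)(p_2^\top w)<0 .$$

**Proof.** Copositivity means that $(p_1^\top d)(p_2^\top d)<0$ on $\mathcal N=\{d:d^\top Hd<0\}$. The set $\mathcal N$ consists of an open convex cone containing $w$ and the negative of that cone. So the product is negative on $\mathcal N$ exactly when it is negative at $w$ and neither factor vanishes on $\mathcal N$. In coordinates where $H=\operatorname{diag}(-1,1,\dots,1)$, the Cauchy-Schwarz inequality shows that $p^\perp$ misses $\mathcal N$ if and only if $p^\top H^{-1}p\le0$. □

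### 2.2 A narrower wedge

**Theorem 2.1** *Let $(\bar x;\bar u,\bar v)$ be a KKT triple with $\bar u,\bar v>0$. Suppose that the two smallest eigenvalues of $\bar H=H(\bar u,\bar v)$ satisfy $-\nu<0<\lambda_2$, and let $\bar w$ be a unit eigenvector for $-\nu$. Put*

$$\eta=\|W\|\sqrt{\frac{\nu}{\nu+\lambda_2}},\qquad \sigma_-=\frac{\max\{0,\bar w^\top W\bar w-\eta\}}{1+\nu/\bar u},\qquad \sigma_+=\bar w^\top W\bar w+\eta+\frac\nu{\bar v}.$$

*If $\bar H$ is copositive on*

$$\Gamma'(\bar x)=\{d:\ \sigma_+\nabla r(\bar x)^\top d\le\nabla s(\bar x)^\top d\le\sigma_-\nabla r(\bar x)^\top d\},$$

*then $\bar x$ is a global minimizer of (1).*

**Proof.** Suppose that $\bar x+d$ is feasible and better than $\bar x$. Write $r,s\le0$ for its constraint values. Then

$$0>f(\bar x+d)-f(\bar x)=\tfrac12d^\top\bar Hd+\bar u|r|+\bar v|s|.$$

Hence $d^\top\bar Hd<0$, and both $\bar u|r|$ and $\bar v|s|$ are less than $\nu\|d\|^2/2$.

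The angle $\vartheta$ between $d$ and $\bar w$ therefore satisfies $\sin^2\vartheta<\nu/(\nu+\lambda_2)$. The nonzero eigenvalues of $dd^\top/\|d\|^2-\bar w\bar w^\top$ are $\pm\sin\vartheta$, and $W$ is psd. So $\omega=d^\top Wd/\|d\|^2$ is within $\eta$ of $\bar w^\top W\bar w$. Finally,

$$-\nabla r(\bar x)^\top d=\tfrac12\|d\|^2+|r|,\qquad-\nabla s(\bar x)^\top d=\tfrac\omega2\|d\|^2+|s|.$$

The ratio of the second quantity to the first lies between $\omega/(1+\nu/\bar u)$ and $\omega+\nu/\bar v$. Thus $d\in\Gamma'(\bar x)$, contradicting copositivity. □

Since $0\le\sigma_-<\sigma_+$, we have $\Gamma'(\bar x)\subset\Gamma(\bar x)$. At triples of this kind, the new test therefore succeeds whenever that of [BO15] does. By Lemma 2.1 it requires only $\|W\|$ and an eigendecomposition of $\bar H$.

### 2.3 Lagrangian duality

**Lemma 2.2** *We have $z_D<z^*$ if and only if there are $u,v>0$, a unit vector $w$, and $x\perp w$ with $T_n:=(1-\|x\|^2)^{1/2}>0$, such that $H=H(u,v)$ is psd with kernel $\mathbb Rw$ and*

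$$Hx+q-vAa=0,\qquad s(x+T_nw)\,s(x-T_nw)<0.\tag{2}$$

*The quadruple $(x,w,u,v)$ is unique up to the sign of $w$, and for every $x'$,*

$$f(x')-z_D=\tfrac12(x'-x)^\top H(x'-x)-u\,r(x')-v\,s(x').\tag{3}$$

**Proof.** The equivalence and the dual optimality of $(u,v)$ are [AZ09, Thm. 4.2], with the two rank-one terms of that theorem written as the points $x_\pm=x\pm T_nw$. Identity (3) is the expansion of the Lagrangian at $x$.

Choose positive weights on $x_\pm$ under which $s$ has mean zero. By (3), $f$ then has mean $z_D$. The Lagrangian of any other quadruple is at least $z_D$ everywhere and has mean $z_D$ at $x_\pm$. It therefore equals $z_D$ on the line through these points. Since $r$ and $s$ are linearly independent on that line, the multipliers agree, and they determine $x$ and $\pm w$. □

For such a quadruple, define

$$y=A^\top x-a,\quad b=A^\top w,\quad Z=\|b\|^2,\quad \beta_n=y^\top b,\quad S=\|y\|^2+T_n^2Z-\ell^2,\quad\tau_n=-\frac{S}{2\beta_n}.$$

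With $s^\circ=s-Zr$, we have

$$(r,s^\circ)(x+tw)=\big(\tfrac12(t^2-T_n^2),\ \beta_n(t-\tau_n)\big)=:\pi_n(t).$$

This curve is a parabola. The sign condition in (2) says that $|S|<2T_n|\beta_n|$, that is, $|\tau_n|<T_n$.

Let $H'$ be the restriction of $H$ to $w^\perp$. Let $P$ be the matrix whose columns are the projections of $\nabla r(x)$ and $\nabla s^\circ(x)$ onto $w^\perp$.

### 2.4 Small gaps and the nearest point on a parabola

Consider a sequence of instances with a gap such that, for some $g>0$,

$$\begin{gathered}\|H\|,\ \|W\|,\ \|a\|,\ \|H'^{-1}\|=O(1),\qquad Z\to1,\qquad nu,\ nv\to\infty,\\ N_n:=P^\top H'^{-1}P\to g\operatorname{diag}(5/2,\,2).\end{gathered}\tag{4}$$

Section 3 shows that this is how gaps arise in model (M).

**Theorem 2.2** *Assume (4), and let $\sqrt n\,(T_n,\beta_n,\tau_n)\to(T,\beta,\tau)$ with $\beta\ne0$ and $0<|\tau|<T$. Then*

$$\Psi(t)=\frac{(t^2-T^2)^2+5\beta^2(t-\tau)^2}{20g}$$

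*has a unique minimizer $\bar t$. With $\Delta=T^2-\bar t^{\,2}$, this minimizer is characterized by*

$$\tau=\bar t\Big(1-\frac{2\Delta}{5\beta^2}\Big),\qquad 0<\Delta<\tfrac52\beta^2.\tag{5}$$

*Put $M=\min\{2\bar t^{\,2},\tfrac{10}9(\bar t+\beta)^2\}$. Then:*

(a) *$n^2(z^*-z_D)\to\Psi(\bar t)$.*

(b) *For large $n$, every global minimizer satisfies all the hypotheses of Theorem 2.1.*

(c) *If $\bar t(\bar t+\beta)<0$ and $\Delta<M$, then for large $n$ some KKT triple has a $\Gamma(\bar x)$-copositive Hessian. If $\bar t(\bar t+\beta)>0$ or $\Delta>M$, then for large $n$ none does.*

**Proof.** By symmetry, take $\tau>0$. Then $\Psi(t)<\Psi(-t)$ for $t>0$. The derivative $\Psi'$ is a positive multiple of $2t(t^2-T^2)+5\beta^2(t-\tau)$. It is convex on $t\ge0$, negative at $0$ and at $\tau$, and positive at $T$. Its only positive root therefore lies in $(\tau,T)$ and is the unique minimizer. This gives (5).

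For $d\perp w$,

$$(r,s^\circ)(x+tw+d)=\pi_n(t)+P^\top d+O(|t|\|d\|+\|d\|^2).\tag{6}$$

Take $t=\bar t/\sqrt n$. The inverse function theorem gives $d=-H'^{-1}PN_n^{-1}\pi_n(t)+O(n^{-3/2})$ for which both constraints vanish. By (3), $n^2(z^*-z_D)\le\Psi(\bar t)+o(1)$.

Now let $\bar x=x+tw+d$ be a global minimizer. The three terms in (3) are nonnegative, so $\|d\|=O(1/n)$ and $r(\bar x),s(\bar x)=o(1/n)$. By (6), $t^2=O(1/n)$ and $P^\top d=-\pi_n(t)+o(1/n)$. Hence

$$z^*-z_D\ge\tfrac12d^\top Hd\ge\tfrac12(P^\top d)^\top N_n^{-1}P^\top d=n^{-2}\big(\Psi(\sqrt n\,t)+o(1)\big).$$

This proves (a) and shows that $\sqrt n\,t\to\bar t$.

Let $(\bar u,\bar v)$ be multipliers at $\bar x$. Put $\delta_2=\bar v-v$ and $\delta_1=\bar u-u+Z\delta_2$. Stationarity reads

$$Hd+\delta_1\nabla r(\bar x)+\delta_2\nabla s^\circ(\bar x)=0.$$

Projecting onto $w^\perp$ and multiplying by $P^\top H'^{-1}$ gives $(N_n+o(1))\delta=-P^\top d$. Thus $\delta=O(1/n)$ and $n\delta_1\to-\Delta/(5g)$. In particular, $n\bar u,n\bar v\to\infty$.

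The matrix $\bar H=H+\delta_1I+\delta_2(W-ZI)$ is positive definite on $w^\perp$, with Schur complement $\delta_1+O(n^{-2})<0$. So it is nonsingular with one negative eigenvalue. Moreover, $\nu=O(1/n)$, $\lambda_2$ stays away from zero, and $\sigma_\pm\to1$.

Let $p=\xi_1\nabla r(\bar x)+\xi_2\nabla s^\circ(\bar x)$ with $\xi$ bounded. Direct computation and block inversion give

$$\begin{aligned}\sqrt n\,p^\top w&=\xi_1\bar t+\xi_2\beta+o(1),\\ g^{-1}p^\top\bar H^{-1}p&=\tfrac52\xi_1^2+2\xi_2^2-\frac{5(\xi_1\bar t+\xi_2\beta)^2}{\Delta}+o(1).\end{aligned}$$

We apply Lemma 2.1, noting that $w^\top\bar Hw=\delta_1<0$. For the two normals of $\Gamma'(\bar x)$, the coefficients $\xi$ tend to $(0,1)$ and $(0,-1)$. The conditions of the lemma then hold for large $n$ because $\Delta<5\beta^2/2$, which proves (b).

For the normals of $\Gamma(\bar x)$, the coefficients tend to $(1,0)$ and $(1,1)$. This gives (c) at global minimizers, and no other KKT point can pass the test of [BO15]. □

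## 3 The probability of the difficulty gap

From now on we work in model (M). Let $\mathcal G$ be the event $z_D<z^*$. On $\mathcal G$, choose the sign of $w$ by a fair coin. Set

$$g_*=\sqrt{6/5},\qquad u_*=\tfrac43g_*,\qquad v_0=\sqrt{3/8},\qquad\gamma=1/100.$$

### 3.1 An exact formula

Fix $(A,a,\tilde x)$ and consider

$$F(x,w,u,v)=(Hx+q-vAa,\ Hw),\qquad\|w\|=1,\quad x\perp w.$$

At a zero of $F$, variations of $x$ and $w$ within $w^\perp$ act through two copies of $H'$. The $w$-components of the variation of $F$ are $\beta_n\,dv$ and $du+Z\,dv$. So the Jacobian is $|\beta_n|(\det H')^2$.

By Lemma 2.2, the map $(x,w,u,v,H')\mapsto(Q,q)$ defined by $F=0$ is two-to-one from the admissible parameters onto $\mathcal G$. We apply the area formula, which in this form is the Kac-Rice formula [AW09, Ch. 6].

After averaging over $(A,a,\tilde x)$, rotation invariance lets us take $w=e_n$ and $x=\sqrt\rho\,e$, where $e=e_{n-1}$ and $\rho=1-T_n^2$. This gives

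$$\begin{aligned}\mathbb P(\mathcal G)=\frac{|\mathbb S^{n-1}||\mathbb S^{n-2}|}4\int_0^1\!\!\int_0^\infty\!\!\int_0^\infty&\rho^{\frac{n-3}2}\,\mathbb E\Big[p_n\,|\beta_n|\,(\det H')^2\\ &\times\mathbf 1\{H'\succ0,\ |S|<2T_n|\beta_n|\}\Big]\,du\,dv\,d\rho .\end{aligned}\tag{7}$$

Here $p_n$ is the density of $F$ at zero given $(A,a,\tilde x)$, and $(Q,q)$ is conditioned on $F=0$. The indicator of any further event may be inserted on both sides.

Let $\alpha=A^\top e$, and let $A_0$ consist of the first $n-2$ rows of $A$. The Gaussian densities of $Qw$ and $q+Qx$ give

$$p_n=\Big(\frac n{2\pi}\Big)^n\frac{2^{(n-1)/2}\,e^{-nY/2}}{(1+\rho)^{1/2}(1+\rho/2)^{(n-2)/2}},$$

$$\begin{aligned}Y={}&(u+vZ)^2+\frac{(u\sqrt\rho+v\alpha^\top y)^2}{1+\rho}\\&+v^2\Big(2\|A_0b\|^2+\frac{2\|A_0y\|^2}{2+\rho}+2(\alpha^\top b)^2+(a^\top b)^2\Big).\end{aligned}\tag{8}$$

The conditioning does not affect the leading block $Q_0$ of $Q$ of order $n-2$. The other blocks of $Q$ on $w^\perp$ are independent of $Q_0$ and of each other, with

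$$\begin{aligned}Q_{ee}&\sim N\Big(-\frac{\sqrt\rho\,(u\sqrt\rho+v\alpha^\top y)}{1+\rho},\ \frac1{n(1+\rho)}\Big),\\ Q_{0e}&\sim N\Big(-\frac{v\sqrt\rho\,A_0y}{2+\rho},\ \frac I{n(2+\rho)}\Big).\end{aligned}\tag{9}$$

### 3.2 Determinants

The limiting spectral law $\mu_v$ of $Q+vW$ is the free convolution of a semicircle law and a Marchenko-Pastur law [AGZ10, Ch. 5]. Its $R$-transform is $z/2+v/(1-vz)$. Consequently, if $g>0$ and $g^2/2+(vg)^2/(1+vg)^2<1$, then

$$u(g,v)=\frac1g+\frac g2-\frac v{1+vg}$$

satisfies $\lambda+u(g,v)>0$ on the support of $\mu_v$, and $\int(\lambda+u(g,v))^{-1}d\mu_v(\lambda)=g$.

Fix $\lambda_0>0$ such that $\lambda+u(g,v)\ge2\lambda_0$ on this support whenever $g^2\le5/4$ and $0\le v\le v_0$. Choose a smooth concave function $\varphi$ that equals $\log$ on $[\lambda_0,\infty)$, dominates $\log$ on $(0,\infty)$, and is affine on $(-\infty,0]$. Put $\Omega(u,v)=\int\varphi(\lambda+u)\,d\mu_v(\lambda)$. For these $g,v$ and every real $u$,

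$$\Omega(u,v)\le ug-1-\log g-\tfrac14g^2+\log(1+vg),\tag{10}$$

with equality at $u=u(g,v)$. The equality follows by integrating the Stieltjes transform from infinity, and the inequality then follows from concavity in $u$.

**Lemma 3.1** *Let $Q_0,A_0$ be obtained from $Q,A$ by deleting at most two rows and two columns, keeping $Q_0$ a principal submatrix with as many rows as $A_0$. Put $\Lambda=\operatorname{tr}\varphi(Q_0+uI+vA_0A_0^\top)$.*

(a) *Uniformly for bounded $u$, bounded $m$ and $0\le v\le v_0$,*

$$\mathbb Ee^{m(\Lambda-\mathbb E\Lambda)}=O(1),\qquad\mathbb E\Lambda=n\Omega(u,v)+O(1)+o(n)v^2.$$

(b) *If $A_0$ is $(n-2)\times n$ and $(u,v)\to(u_*,0)$, then*

$$\mathbb Ee^{2\Lambda}=\tfrac{45}2\exp\big(2n\Omega(u,v)+o(1+nv^2)\big).$$

**Proof.** In standard Gaussian coordinates, $\|\nabla\Lambda\|^2\le C(1+\operatorname{tr}W/n)$. The first claim follows from the Maurey-Pisier inequality [Pis86],

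$$\mathbb Ee^{m(\Lambda-\mathbb E\Lambda)}\le\mathbb E\exp\big(\pi^2m^2\|\nabla\Lambda\|^2/8\big).$$

The functions $\mathbb E\Lambda/n$ converge to $\Omega$. Their derivatives in $(u,v)$ up to order three are uniformly bounded, because $\varphi''$ and its derivatives are integrable and $\mathbb E\|W\|^3=O(1)$. Hence the convergence is in $C^2$. At $v=0$, the errors in the value and in the first $v$-derivative are $O(1/n)$, since both involve only means of smooth linear statistics of the Gaussian orthogonal ensemble (GOE). Taylor's formula gives (a).

For (b), the difference $\Lambda(u,v)-\Lambda(u+v,0)$ has variance $O(v^2)$ by the Poincaré inequality. Its mean is $n[\Omega(u,v)-\Omega(u+v,0)]+o(n)v^2$, because $\mathbb EA_0A_0^\top=I$ removes the first-order term. So it suffices to treat $v=0$.

We use the central limit theorem for the GOE [Joh98]; see [BL16] for the logarithm. Let $X$ be GOE of order $N$ with off-diagonal variance $\sigma^2/N$. Let $u=1/g+\sigma^2g$, where $\sigma g<1$ and $u-2\sigma>\lambda_0$. Then

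$$\operatorname{tr}\varphi(X+uI)-N\big(\tfrac12\sigma^2g^2-\log g\big)$$

is asymptotically normal, with mean $\tfrac12\log(1-\sigma^2g^2)$ and variance $-2\log(1-\sigma^2g^2)$.

In our case $N=n-2$ and $\sigma^2=\tfrac12-\tfrac1n$. The centering term is then $n\Omega(u,0)+2\log g_*+o(1)$, and $\sigma^2g^2\to3/5$. By (a), exponential moments converge. The resulting constant is $g_*^4(2/5)^{-3}=45/2$. □

### 3.3 Localization

Define the *window* by

$$|u+v-u_*|\le n^{-1/2+\gamma},\qquad v\le n^{-1/2+\gamma},\qquad T_n\le n^{-1/2+\gamma}.$$

**Lemma 3.2** *For large $n$, the probability of a gap with parameters outside the window is at most $(25/27)^{n/2}\exp(-cn^{2\gamma})$.*

**Proof.** We write $\lesssim$ for an inequality up to a factor $n^Ce^{o(n)v^2}$, uniformly in the parameters.

*Step 1: averaging over the radius.* For a large constant $K$, let $\mathcal A$ be the event

$$\begin{gathered}\|Q\|,\|A\|,\|q\|,\|a\|\le K,\qquad\|Aa\|^2\le\tfrac32\|a\|^2,\\ \operatorname{tr}W\ge n-K\sqrt n,\qquad\operatorname{tr}W^2\le2n+Kn^{3/4}.\end{gathered}$$

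By Chernoff's bound, the condition on $Aa$ fails with probability at most $(\tfrac32e^{-1/2})^{n/2}<0.91^{n/2}$. By Gaussian concentration of norms, the others fail with probability $O(e^{-n/2})$. Since $0.91<25/27$, we may restrict to $\mathcal A$. There $u\le K$.

Fix $(A,a)$ as in $\mathcal A$, and let $0\le\theta\le v\le v_0$. An $N(0,I/n)$ vector has norm within $1/n$ of one with probability at least $c/\sqrt n$. Comparing $\tilde x$ with such a vector gives

$$\mathbb E_{\tilde x}e^{-n\theta\ell^2/2}\le C\sqrt n\,\det(I+\theta W)^{-1/2}\exp\big(-\tfrac{n\theta}2a^\top(I+\theta A^\top A)^{-1}a\big).$$

Apply Jensen's inequality to the quadratic form, and also in the form

$$\log\det(I+\theta W)\ge\int_0^\theta\frac{(\operatorname{tr}W)^2}{\operatorname{tr}W+t\operatorname{tr}W^2}\,dt.$$

We obtain

$$\mathbb E_{\tilde x}e^{-n\theta\ell^2/2}\lesssim(1+2\theta)^{-n/4}e^{-n\theta_1\|a\|^2/2},\qquad\theta_1=\frac\theta{1+3\theta/2}.\tag{11}$$

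*Step 2: bounding the integrand for $v\le v_0$.* Put

$$\Sigma=1+\rho,\quad g^2=\frac{2(1+2\rho)}{3+2\rho},\quad j=\frac{2g}{1+2\rho},\quad h=vg,\quad J=vj,\quad\theta=\frac h3.$$

We bound the factors of (7) on $\mathcal A$ in turn.

The indicator of the sign condition is at most $\sum_\pm\exp\big(\tfrac{n\theta}2(\|y\pm T_nb\|^2-\ell^2)\big)$. We average this over $\tilde x$ using (11).

Let $\Pi$ be the projection onto $\{y,b\}^\perp$, and form $\Lambda$ from $Q_0$ and $A_0\Pi$. When $H'\succ0$, we have $\det H'\le Ce^\Lambda$. Indeed, we have only removed one bounded row and column and a bounded term of rank two. Given $(\alpha,a,b)$, the variable $\Lambda$ is independent of $(A_0y,A_0b)$. Lemma 3.1(a) and (10) bound $\mathbb Ee^{2\Lambda}$.

In (8), drop the last two terms and use

$$\begin{aligned}(u+vZ)^2&=2\Sigma j(u+vZ)-\Sigma^2j^2+(u+vZ-\Sigma j)^2,\\ (u\sqrt\rho+v\alpha^\top y)^2/\Sigma&\ge2j\big(u\rho+v(y+a)^\top y\big)-j^2\rho\Sigma .\end{aligned}$$

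The terms linear in $u$ cancel against (10), because $(\Sigma+\rho)j=2g$. Since $\Sigma j=u_*+O(T_n^2)$, the remaining square contributes a factor of at most

$$\exp\big(-c'n[(u+v-u_*)^2-C(v^2+T_n^2)]\big)\tag{12}$$

for every small $c'>0$. We set this factor aside.

Let $y_\perp$ be the component of $y$ orthogonal to $b$. Integration over $(A_0y,A_0b)$ gives a $2\times2$ determinant to the power $-(n-2)/2$. This determinant is at least

$$L=\Big(1+\frac{2v^2\|y_\perp\|^2}{2+\rho}\Big)(1+2v^2Z).$$

Apart from (12), the integrand of (7), including the prefactor, is therefore

$$\lesssim\rho^{-3/2}\Big(\frac{4\rho\,(1+h)^4}{(2+\rho)g^4\sqrt{1+2\theta}}\Big)^{n/2}\,\mathcal I,$$

$$\mathcal I=\mathbb E\Big[L^{-n/2}\exp\Big(-\tfrac n2\big[2J(y+a)^\top y+2\Sigma JZ-\theta\|y+T_nb\|^2+\theta_1\|a\|^2\big]\Big)\Big].$$

The two signs give the same expectation, by symmetry in $b$.

Integrate first over $a$ given $y$, and then over the component of $y$ along $b$. These Gaussian integrals give

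$$\mathcal I\le C\,(1+\theta_1\rho/\Sigma)^{-n/2}\,\mathbb E\Big[L^{-n/2}e^{-\frac n2[(c_1-1)\|y_\perp\|^2/\Sigma+(c_2-1)Z]}\Big],$$

where

$$\begin{gathered}D=(1+\theta_1)\big(1+(2J-\theta)\rho\big)-\theta-\rho J^2,\qquad c_1=\frac D{1+\theta_1\rho/\Sigma},\\ c_2=1+2\Sigma J-\theta T_n^2\Big(1+\frac{\theta\Sigma}{c_1}\Big).\end{gathered}\tag{13}$$

Step 3 shows that $c_1$ and $c_2$ are positive and bounded away from zero.

The variables $n\|y_\perp\|^2/\Sigma$ and $nZ$ are independent chi-squares, with $n-1$ and $n$ degrees of freedom. To integrate them we use, for $c>0$ and $k\ge0$,

$$\sup_{X>0}\{\log X+1-cX-\log(1+kX)\}\le-\tfrac12\log(c^2+2kc).\tag{14}$$

To verify (14), scale to $c=1$. Both sides vanish at $k=0$. The $k$-derivative of the left side is $-2/(1+2k+\sqrt{1+4k})$, which is at most $-1/(1+2k)$.

Now substitute $\varepsilon=2T_n^2/(1+2\rho)\in[0,2)$. Then

$$T_n^2=\frac{3\varepsilon}{2(1+\varepsilon)},\qquad g^2=\frac6{5+2\varepsilon},\qquad J=\frac{2h(1+\varepsilon)}3,\qquad\rho J=\frac{h(2-\varepsilon)}3 .$$

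Also $4v^2\Sigma/(2+\rho)\ge\frac{20}9h^2$ and $4v^2\ge\frac{10}3h^2$. By (14), our bound becomes $\rho^{-3/2}(25R/27)^{n/2}$, where

$$R=\frac{R_0\,(1+h)^4}{\sqrt{(1+2\theta)\,D\,(D+\frac{20}9h^2)\,c_2\,(c_2+\frac{10}3h^2)}},\qquad R_0=\frac{2-\varepsilon}{2+\varepsilon}\Big(1+\frac{2\varepsilon}5\Big)^2 .$$

*Step 3: estimating $R$.* We have $h^2\le9/20$ and $2h/9\le\theta_1\le h/3$. From (13),

$$D=1+h+\frac{h\theta_1}2-\frac{4h^2}9-h\varepsilon\Big[\frac{(1+\theta_1)(1+4\varepsilon)}{6(1+\varepsilon)}+\frac{2h(1-\varepsilon)}9\Big].$$

Put $D_*=1+h-h^2/3$ and $B=1-3\varepsilon/16-\varepsilon^2/12$. Since $3(1+4\varepsilon)\le4(1+\varepsilon)^2$,

$$D\ge D_*-\tfrac29h\big(1+\tfrac43h\big)\varepsilon-\tfrac29h\big(1-\tfrac23h\big)\varepsilon^2\ge BD_*.$$

The last inequality uses $\frac29h(1+\frac43h)\le\frac3{16}D_*$ and $\frac29h(1-\frac23h)\le\frac1{12}$, both valid for $h^2\le9/20$.

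In this range we also have $D_*\ge2h(1+h/6)$, so $c_1\ge BD_*/(1+h/6)\ge2hB$. Since $B(1+4\varepsilon)\ge1$ on $[0,2]$, it follows that $\theta\Sigma/c_1\le(1+4\varepsilon)/3$. Therefore

$$c_2\ge1+\tfrac23h(4+\varepsilon)-\tfrac23h\varepsilon=1+\tfrac83h.$$

Expanding products gives

$$\begin{aligned}D_*\big(D_*+\tfrac{20}9h^2\big)&\ge1+2h+\tfrac52h^2+h^3,\\ \big(1+\tfrac23h\big)\big(1+\tfrac83h\big)\big(1+\tfrac83h+\tfrac{10}3h^2\big)&\ge1+6h+14h^2+15h^3+5h^4.\end{aligned}$$

The product of the right sides exceeds $(1+h)^8$ by

$$\tfrac12h^2+3h^3+6h^4+\tfrac{11}2h^5-\tfrac12h^6-3h^7-h^8\ge\tfrac12h^2 .$$

Finally,

$$R_0=1-\frac\varepsilon5-\frac{\varepsilon^2(7+4\varepsilon)}{25(2+\varepsilon)}\le B-\frac\varepsilon{80}.$$

These estimates give $R\le\exp(-c(v^2+T_n^2))$. They also give $R\le C\rho$, so a factor $R^{3/2}$ absorbs $\rho^{-3/2}$. Restoring (12) with $c'$ small, the integrand is

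$$\lesssim(25/27)^{n/2}\exp\big(-cn[(u+v-u_*)^2+v^2+T_n^2]\big).$$

This proves the claim for $v\le v_0$.

*Step 4: the case $v>v_0$.* Let $x'$ minimize $f+v_0s$ on the unit sphere. Averaging over $x_\pm$ as in Lemma 2.2, and then using (3), gives

$$f(x')+v_0s(x')\le z_D\le f(x')+vs(x').$$

Hence $s(x')\ge0$. It suffices to bound the expected number, on $\mathcal A$, of second-order critical points of $f+v_0s$ on the sphere at which $s\ge0$. Their multipliers $u$ are bounded.

The area formula now has only the unknowns $(x',u)$. Its Jacobian is the determinant of $H(u,v_0)$ on $x'^\perp$. Taking $x'=e$ and letting $A_0$ consist of the other $n-1$ rows, the density is

$$\Big(\frac n{2\pi}\Big)^{n/2}2^{-1/2}\Big(\frac23\Big)^{\frac{n-1}2}\exp\Big(-\frac n4(u+v_0\alpha^\top y)^2-\frac n3v_0^2\|A_0y\|^2\Big).$$

Repeat Step 2 with $\rho=1$, with a single determinant, and without the terms involving $b$. Choose $g^2=2/3$, $j=g$ and $\theta=1/4$. Then $h=J=1/2$, and (13) gives $D=69/44$. The constant terms in the exponent sum to

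$$\tfrac12-\tfrac12\log\tfrac32+g^2-1-\log g-\tfrac14g^2=0.$$

The expected number is thus at most

$$e^{o(n)}\Big(\frac{(1+h)^4}{(1+2\theta)D(D+1)}\Big)^{n/4}\le e^{o(n)}\,0.84^{n/4}.$$

Since $0.84<(25/27)^2$, the proof is complete. □

### 3.4 The limit law

**Theorem 3.1** *In model (M), as $n\to\infty$,*

$$\mathbb P(\mathcal G)\sim\frac{9\cdot15^{3/2}}{16\sqrt{13\pi}}\;n^{-3/2}\Big(\frac{25}{27}\Big)^{n/2}.$$

*Conditionally on $\mathcal G$, the relations (4) hold in probability with $g=g_*$. Moreover, $\sqrt n\,(T_n,\beta_n,\tau_n)$ converges in law to $(T,\beta,\tau)$, where $(T^2,\beta,\tau)$ has density proportional to*

$$\beta^2\exp\big(-\beta^2/4-T^2/15\big)\,\mathbf 1\{|\tau|<T\}.\tag{15}$$

**Proof.** By Lemma 3.2, we need only evaluate (7) in the window. Put

$$u'=u+v=u_*+U/\sqrt n,\qquad v=V/\sqrt n,\qquad T_n=T/\sqrt n,$$

so that $|U|,V,T\le n^\gamma$.

*The Gram matrix.* Let $e'$ be the normalized component of $\tilde x$ orthogonal to $e$ and $w$. Given $\tilde x$, the vectors $\alpha,a,b,A^\top e'$ are independent $N(0,I/n)$. Write their Gram matrix as $I+\Xi/\sqrt n$. Call the data *typical* if $\|\Xi\|$, $\sqrt n|\tilde x^\top e|$ and $\sqrt n|\tilde x^\top w|$ are all at most $n^{2\gamma}$.

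The Wishart density of this Gram matrix is proportional to $(\det X)^{(n-5)/2}e^{-n\operatorname{tr}X/2}$. Expand its logarithm and use $6\gamma<1/2$. On the typical set, the density of $\Xi$ is then $1+o(1)$ times that of a symmetric matrix with independent centered Gaussian entries, of variance two on the diagonal and one off it.

The quantities

$$X_1=\sqrt n(Z-1),\quad X_2=\sqrt n(\alpha^\top y-\sqrt\rho),\quad X_3=\sqrt n\,S,\quad\beta=\sqrt n\,\beta_n$$

are linear forms in $\Xi$. Up to $O(n^{-1/2+2\gamma})$, their variances are $2,3,12,2$, and their only nonzero covariance is $\operatorname{Cov}(X_2,X_3)=4$.

Outside a further event of probability $e^{-cn^{4\gamma}}$, the quantities $\|A_0b\|^2$ and $\|A_0y\|^2$ are within $O(n^{-1/2+2\gamma})$ of $1$ and $2$. Then (8) becomes

$$\frac n2Y=\frac{nu'^2(1+2\rho)}{2(1+\rho)}+u_*V\big(X_1+\tfrac12X_2\big)+\tfrac53V^2+o(1).\tag{16}$$

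*The leading exponent.* The terms of order $n$ in (7) add up to $n\Phi$, where

$$\Phi(u',\rho)=1+\tfrac12\log\frac{4\rho}{2+\rho}-\frac{u'^2(1+2\rho)}{2(1+\rho)}+2\Omega(u',0).$$

At $(u_*,1)$, the equality case of (10) gives

$$\Phi=\tfrac12\log\tfrac{25}{27},\qquad\Phi_{u'}=0,\qquad\Phi_{u'u'}=-\tfrac{15}2,\qquad\Phi_\rho=\tfrac1{15}.$$

Hence, uniformly in the window,

$$\begin{aligned}n\Phi&=\tfrac n2\log\tfrac{25}{27}-\tfrac{15}4U^2-\tfrac1{15}T^2+o(1),\\ 2n\Omega(u,v)&=2n\Omega(u',0)-\tfrac65V^2+o(1),\end{aligned}\tag{17}$$

where the second line also comes from (10).

The excluded events are negligible. To see this, bound the first two squares in (8) below by their tangents at $X_1=X_2=0$. Use $\det H'\le H_{ee}e^\Lambda$, with $\Lambda$ as in Lemma 3.1(b). Hölder's inequality and Lemma 3.1(a) then bound their contribution by $(25/27)^{n/2}\exp(Cn^{2\gamma}-cn^{4\gamma})$. The same estimate lets us extend the Gaussian integration over $\Xi$ beyond the typical set.

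*The determinant.* Condition on typical values of $\tilde x$ and the four vectors. This fixes one row of $A_0$ in a suitable basis. Replacing that row by an independent one changes $\Lambda$ by $O(v)$ times a variable with bounded exponential moments. So Lemma 3.1(b) still applies.

The leading block $H''$ of $H'$ is $Q_0+u_*I+o(1)$ in norm, in probability, and $u_*-\sqrt2\ge2\lambda_0$. Let $k$ be the off-diagonal column of $H'$. By (9) and the rotation invariance of $Q_0$, the following limits hold in probability:

$$\begin{gathered}H_{ee}\to\tfrac23g_*,\qquad k^\top H''^{-1}k\to\tfrac13g_*,\\ k^\top H''^{-1}A_0y\to0,\qquad(A_0y)^\top H''^{-1}A_0y\to2g_*.\end{gathered}$$

So the Schur complement of $H''$ in $H'$ tends to $g_*/3$. In particular, with probability tending to one, $H'\succ0$ and $\|H'^{-1}\|\le C$.

The columns of $P$ are $e+o(1)$ and $A_0y+o(1)$. Block inversion therefore gives $N_n\to\operatorname{diag}(3/g_*,2g_*)$, which is the limit in (4).

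By the moment bounds of Lemma 3.1, these limits persist after weighting by $(\det H')^2$. Since $(g_*/3)^2\cdot\frac{45}2=3$,

$$\mathbb E\big[(\det H')^2\mathbf 1\{H'\succ0\}\big]=3\exp\big(2n\Omega(u,v)+o(1+V^2)\big).\tag{18}$$

*Integration.* Put $\tau=\sqrt n\,\tau_n$. Then $X_3=-2\beta\tau/\sqrt n$, and the sign condition is $|\tau|<T$. Thus $|\beta_n|\,dX_3=2\beta^2\,d\tau/n$, and the density of $X_3$ is evaluated at $O(n^{-1/2+3\gamma})$. In the limiting Gaussian law,

$$\mathbb E\big[e^{-u_*V(X_1+X_2/2)}\mid X_3=0\big]=\exp\big(\tfrac12u_*^2V^2(2+\tfrac5{12})\big)=e^{116V^2/45}.$$

The total coefficient of $V^2$ is $\frac{116}{45}-\frac53-\frac65=-\frac{13}{45}$. Stirling's formula gives

$$|\mathbb S^{n-1}||\mathbb S^{n-2}|\Big(\frac n{2\pi}\Big)^n\sim\frac{n^{3/2}e^n}{\pi\sqrt{2\pi}}.$$

Combine these facts with (16)–(18), and divide (7) by $n^{-3/2}(25/27)^{n/2}$. Up to an error of vanishing total mass, the integrand with respect to $dU\,dV\,d(T^2)\,d\beta\,d\tau$ is

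$$\frac{3\sqrt3}{64\pi^{5/2}}\,\beta^2\exp\Big(-\frac{15U^2}4-\frac{13V^2}{45}-\frac{T^2}{15}-\frac{\beta^2}4+o(1+V^2+\beta^2)\Big)$$

on $V>0$, $|\tau|<T$. Dominated convergence applies. The integrals over $(U,V)$, over $\beta$, and over $(T^2,\tau)$ equal $\pi\sqrt{3/13}$, $4\sqrt\pi$ and $15^{3/2}\sqrt\pi$, respectively. This gives the stated constant and (15). The limit also shows that $nu,nv\to\infty$ in conditional probability, and the remaining norm bounds in (4) hold on $\mathcal A$. □

## 4 The share of the gap closed by copositivity

**Theorem 4.1** *In model (M), condition on $z_D<z^*$ and let $n\to\infty$.*

(a) *The probability that some KKT triple has a $\Gamma(\bar x)$-copositive Hessian tends to*

$$\begin{aligned}\kappa=\frac1\pi\Big[&\arctan\frac2{\sqrt{15}}+\frac1{\sqrt3}\arctan\frac2{\sqrt5}+\frac{54\sqrt{15}}{65\sqrt{13}}\arctan\frac{\sqrt{13}\,(45-19\sqrt5)}{22}\\&-\frac{2\sqrt{15}\,(9+4\sqrt5)}{117}\Big]=0.0187\ldots\end{aligned}$$

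(b) *With probability tending to one, both constraints bind at every global minimizer, and Theorem 2.1 certifies every global minimizer.*

(c) *The scaled gap $n^2(z^*-z_D)$ converges in law to the positive random variable $\min\Psi$, where $g=g_*$ and $(T^2,\beta,\tau)$ has the law (15).*

**Proof.** The law (15) has a density, so the cases not covered by Theorem 2.2 have probability zero. By Skorokhod's representation, we may apply Theorem 2.2 to the convergence in Theorem 3.1. This proves (b) and (c). It also identifies the limit in (a) as

$$\kappa=\mathbb P\big(\bar t(\bar t+\beta)<0,\ \Delta<M\big).$$

For fixed $\beta$, relation (5) and $T^2=\Delta+\bar t^{\,2}$ define a bijection between $(\Delta,\bar t)$ and $(T^2,\tau)$, up to null sets. Its Jacobian is $(5\beta^2+4\bar t^{\,2}-2\Delta)/(5\beta^2)$. So $(\beta,\bar t,\Delta)$ has density

$$\frac{5\beta^2+4\bar t^{\,2}-2\Delta}{300\pi\sqrt{15}}\exp\Big(-\frac{\beta^2}4-\frac{\bar t^{\,2}+\Delta}{15}\Big),\qquad0<\Delta<\tfrac52\beta^2 .$$

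On the event in question, write $\bar t=-\xi\beta$ with $0<\xi<1$. Then $M=\beta^2\min\{2\xi^2,\frac{10}9(1-\xi)^2\}$, and the two terms agree at $\xi_0=(3\sqrt5-5)/4$. Integrating over $\Delta\in(0,M)$ and then over $\beta$ gives

$$\begin{aligned}\kappa=\frac{6\sqrt{15}}\pi\Big[&\int_0^1\frac{4\xi^2-5}{(15+4\xi^2)^2}\,d\xi+\int_0^{\xi_0}\frac{5+12\xi^2}{(15+12\xi^2)^2}\,d\xi\\&+\int_{\xi_0}^1\frac{9\,(125-160\xi+44\xi^2)}{(175-80\xi+76\xi^2)^2}\,d\xi\Big].\end{aligned}$$

The integrals are elementary, with approximate values $-0.014575$, $0.009849$ and $0.007258$. For the third, substitute $\tan\phi=6(5-3\xi)/\big(\sqrt{13}\,(5+4\xi)\big)$. Their exact values give the formula in (a). □

**Remark 2.1** *The contrast between (a) and (b) has a geometric explanation. Copositivity on $\Gamma(\bar x)$ requires the Hessian to be psd on the tangent hyperplanes of both ellipsoids. The wedge $\Gamma'(\bar x)$ instead collapses onto the single hyperplane $(\nabla s-\nabla r)^\perp$. In the limit, the Hessian is positive definite there exactly when $\Delta<5\beta^2/2$. By (5), this is the inequality that singles out the nearest point on the parabola.*

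## 5 Comparison with the numerical experiments

Table 1 is computed from [BO15, Table 1], which reports 10,000 instances for each $n$. We count an instance as difficult if the Hessian at the computed minimizer is not psd. We have run no new experiments.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | limit |
|---|---|---|---|---|---|---|---|---|
| difficult instances | 759 | 794 | 635 | 561 | 464 | 369 | 305 | |
| of these, $\Gamma$-copositive (%) | 7.4 | 6.3 | 6.1 | 7.1 | 5.6 | 4.9 | 4.6 | 1.87 |
| of these, one binding constraint (%) | 64 | 37 | 28 | 20 | 17 | 16 | 15 | 0 |

Table 1: The experiments of [BO15] and the limits given by Theorem 4.1.

Both shares move toward their limits, but these dimensions are far from the asymptotic regime. Under (15), the mean of $T^2$ is $45/2$, whereas $nT_n^2<n$. The limit law therefore cannot be accurate until $n$ is well above 22. At $n=8$, the formula of Theorem 3.1 gives about $0.17$, against an observed frequency of $0.03$.

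The constants in Theorems 3.1 and 4.1 are specific to model (M). The results of Section 2 use no randomness and apply to any instances that satisfy their hypotheses.

## References

[AGZ10] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[Ans17] K. M. Anstreicher. Kronecker product constraints with an application to the two-trust-region subproblem. *SIAM J. Optim.*, 27:368–378, 2017.

[AW09] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[AZ09] W. Ai and S. Zhang. Strong duality for the CDT subproblem: a necessary and sufficient condition. *SIAM J. Optim.*, 19:1735–1756, 2009.

[BA13] S. Burer and K. M. Anstreicher. Second-order-cone constraints for extended trust-region subproblems. *SIAM J. Optim.*, 23:432–451, 2013.

[BA26] S. Burer and K. M. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

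[BBM22] G. Ben Arous, P. Bourgade, and B. McKenna. Exponential growth of random determinants beyond invariance. *Probab. Math. Phys.*, 3:731–789, 2022.

[BE06] A. Beck and Y. C. Eldar. Strong duality in nonconvex quadratic optimization with two quadratic constraints. *SIAM J. Optim.*, 17:844–860, 2006.

[Bie16] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 26:488–498, 2016.

[BJL18] I. M. Bomze, V. Jeyakumar, and G. Li. Extended trust-region problems with one or two balls: exact copositive and Lagrangian relaxations. *J. Global Optim.*, 71:551–569, 2018.

[BL16] J. Baik and J. O. Lee. Fluctuations of the free energy of the spherical Sherrington-Kirkpatrick model. *J. Stat. Phys.*, 165:185–224, 2016.

[BO15] I. M. Bomze and M. L. Overton. Narrowing the difficulty gap for the Celis-Dennis-Tapia problem. *Math. Program.*, 151:459–476, 2015.

[BY20] S. Burer and Y. Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Program.*, 181:1–17, 2020.

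[CDT85] M. R. Celis, J. E. Dennis Jr., and R. A. Tapia. A trust region strategy for nonlinear equality constrained optimization. In *Numerical Optimization 1984*, pages 71–82. SIAM, 1985.

[Che26] X. Chen. Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456, 2026.

[CL23] L. Consolini and M. Locatelli. Sharp and fast bounds for the Celis-Dennis-Tapia problem. *SIAM J. Optim.*, 33:868–898, 2023.

[FL14] Y. V. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.*, 154:466–490, 2014.

[Joh98] K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 91:151–204, 1998.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, pages 167–241. Springer, 1986.

[SNTI16] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata. Solving generalized CDT problems via two-parameter eigenvalues. *SIAM J. Optim.*, 26:1669–1694, 2016.

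[WK20] A. L. Wang and F. Kılınç-Karzan. A geometric view of SDP exactness in QCQPs and its applications. arXiv:2011.07155, 2020.
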